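\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\pE}{\widetilde{\mathrm{E}}}

\newtheorem{hyp}{H}
\newtheorem{propo}{Proposition}
\newtheorem*{theo}{Theorem}

\title{Learning mixtures of quantum product states in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given copies of an unknown mixture of $k$ product states on $n$ sites of fixed dimension, we learn it to trace distance $\varepsilon$ in time $n^{O(\log(k/\varepsilon))}$. The components may be mixed and non-commuting, and nothing is assumed on their weights, spectra or separation. The algorithm measures one copy at a time and tolerates misspecification: for an arbitrary state at distance $\opt$ from the model, its error is at most $5\sqrt{\opt}+\varepsilon$. The main tool is a substitute for the logarithm of a sum of non-commuting states. It remains concave, and it can be measured efficiently even though the spectrum of the sum spans an exponential range.
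\end{abstract}

\section{Introduction}

Let $\rho$ be an unknown state of $n\geq 2$ quantum sites, each of a fixed dimension $m$. Learning a general $\rho$ takes exponentially many copies, so a model is needed. We consider the latent class model
\begin{equation}
\mathcal{M}_k=\Big\{\sum_{j=1}^k w_j\,\pi^j_1\otimes\dots\otimes\pi^j_n\ :\ w_j\geq0,\ \sum_j w_j=1\Big\},
\end{equation}
where the $\pi^j_i$ are arbitrary $m\times m$ density matrices. Its elements are the separable states that can be prepared from a shared random label with $k$ values. We ask whether they can be learned efficiently in trace distance without further assumptions.

We show that time $n^{O(\log(k/\varepsilon))}$ is enough for accuracy $\varepsilon$. We first recall what is known for quantum states and for classical mixtures, and why the obvious ways of passing from the latter to the former fail. We then construct a likelihood that can be measured (Section~\ref{sec:lik}), a convex class of states on which to maximize it (Section~\ref{sec:class}), and the reference states that define this class (Section~\ref{sec:anchors}). Section~\ref{sec:main} combines them.

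\subsection{Learning structured quantum states}

A number of copies polynomial in $n$, $k$ and $1/\varepsilon$ is sufficient for $\mathcal{M}_k$, by hypothesis selection over a net~\cite{BO}, but the net is exponentially large. Efficient algorithms mostly concern pure models: matrix product states~\cite{Cramer}, the closest pure product state~\cite{Bakshi}, or superpositions of bounded extent~\cite{AD}. They do not apply here, because a mixed component can have entropy of order $n$. The elements of $\mathcal{M}_k$ are matrix product operators, but the guarantees for reconstructing such operators from local marginals depend on singular values that may be arbitrarily small~\cite{Fanizza}. The results of~\cite{Hu} concern states prepared by shallow circuits, whereas a mixture can correlate all the sites.

The closest work is that of Arulandu, Diakonikolas, Kane and Li~\cite{ADKL}. They describe efficient agnostic tomography of mixed-state models as a central open problem, and they solve it for $k=1$ and qubits, with error $O(\opt\log(1/\opt))+\varepsilon$ in polynomial time. We know of no earlier efficient algorithm that learns all of $\mathcal{M}_k$ in trace distance for $k\geq2$, even when the model is exact.

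\subsection{Mixtures of product distributions}

When all the $\pi^j_i$ are diagonal and $m=2$, we recover mixtures of product distributions on $\{0,1\}^n$. Feldman, O'Donnell and Servedio~\cite{FOS} learn them in time $(n/\varepsilon)^{O(k^3)}$, and Chen and Moitra~\cite{CM} reduce the exponent to $O(k^2)$. Statistical query algorithms need $n^{\Omega(\log k)}$ resources~\cite{Blum,CM}, and $n^{\Omega(\sqrt k)}$ when $\varepsilon\leq k^{-c\sqrt k}$~\cite{CM}. An exponent that grows with both $k$ and $1/\varepsilon$ is therefore to be expected.

Measuring each site turns an element of $\mathcal{M}_k$ into a mixture of $k$ product distributions, so it is tempting to fix a tomographically complete set of local measurements and call a classical algorithm. The next example shows that this cannot be efficient. It uses the moment matching idea of~\cite[Theorem 1.6]{ADKL}.

\paragraph{Example 1}
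Let $m=2$ and assume $y=2^{13}k^4/n\leq1$. Let $\pi_t$ be the $n$-th tensor power of the qubit state with Bloch vector $(1-2t)(1,1,1)/\sqrt3$. For $0\leq l<2k$, give $t_l=32kl/n$ the weight $4^{1-k}\binom{2k-1}{l}$. Even and odd values of $l$ define two states $\mu_+,\mu_-\in\mathcal{M}_k$. In their common eigenbasis, the number of excited sites under $\pi_{t_l}$ has mean $32kl$ and variance at most $64k^2$. By Chebyshev's inequality it reveals $l$ with probability $3/4$, so $\|\mu_+-\mu_-\|_1\geq1$.

Now measure each site in one of the three Pauli bases, chosen adaptively or not. Under $\pi_t$ the outcomes are independent signs with mean $(1-2t)/\sqrt3$. Their density with respect to the case $t=0$ is $\prod_i(1+t\,\zeta_i)$, with independent $\zeta_i$ of mean $0$ and variance $2$. The two laws of $t$ have the same moments up to order $2k-2$, so the outcome distributions satisfy
\[
\|P_+-P_-\|_1^2\leq\sum_{r\geq 2k-1}\binom nr2^r\Big(\frac{64k^2}{n}\Big)^{2r}\leq 2y^{2k-1}.
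\]
Learning to accuracy $1/3$ from such measurements thus requires $\Omega(y^{1/2-k})$ copies. This is $n^{\Omega(k)}$ for $k\leq n^{1/5}$.

\subsection{Maximum likelihood and a candidate estimator}

For Gaussian mixtures, quasi-polynomial algorithms have been obtained from rough centers and low-degree approximations around them~\cite{GKL}, and by fitting positive semi-definite density models~\cite{PSD}, a class of models studied in~\cite{RC}. A quantum version of this plan would be to build a convex class of states $\omega=S_1+\dots+S_K$, each $S_c$ being a low-degree modification of a product state, and to maximize the concave function
\begin{equation}
\omega\longmapsto\tr(\rho\log\omega).
\label{eq:mle}
\end{equation}
Classically, $\log\omega$ is simply evaluated at the data points. Here it is an observable that has to be measured. The $S_c$ do not commute, so their eigenvectors do not give those of $\omega$. Generic circuits for matrix functions have a cost polynomial in the condition number, which is exponential in $n$. The next two sections remove this obstacle.

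\medskip

Hereafter, constants in $O(\cdot)$ depend only on $m$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $F(X,Y)=\|\sqrt X\sqrt Y\|_1$ is the fidelity. Measurements and partial traces do not increase the trace distance. For $X,Y\succeq0$ and states $\rho,\omega$ we use the inequalities of Powers--St{\o}rmer, Fuchs--van de Graaf and Pinsker~\cite{Watrous}:
\begin{equation}
\begin{gathered}
\|\sqrt X-\sqrt Y\|_2^2\leq\|X-Y\|_1,\qquad F(\rho,\omega)^2+\tfrac14\|\rho-\omega\|_1^2\leq1,\\
\tfrac12\|\rho-\omega\|_1^2\leq\tr\rho(\log\rho-\log\omega).
\end{gathered}
\label{eq:standard}
\end{equation}
Given an orthonormal basis $(e_a)$ in dimension $r$, we call \emph{test vectors} the $r^2$ vectors $e_a$, $(e_a+e_b)/\sqrt2$ and $(e_a+\mathrm{i}e_b)/\sqrt2$ with $a<b$. Any real values of $v^*Yv$ on these vectors define a unique Hermitian $Y$, and solving for its entries gives
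\begin{equation}
\|Y\|\leq 3r\max_v|v^*Yv|.
\label{eq:test}
\end{equation}
Single-site gates and eigenvector computations are written as exact. They are only used through norm and residual bounds, so polynomially many bits of precision suffice.

\section{A truncated logarithm for sums of operators}
\label{sec:lik}

\subsection{Definition and accuracy}

Let $\bS=(S_1,\dots,S_K)$ be a tuple of positive definite operators, with sum $\overline{\bS}=\sum_cS_c$. For parameters $B>1$ and $0<\lambda\leq1$, put $f(x)=Bx/(B+x)$, $g(x)=x/(1+x)$ and
\begin{equation}
T_s(\bS)=\sum_{c=1}^Kf(S_c/s),\qquad \LL(\bS)=\int_{\lambda/B}^{B}g\big(T_s(\bS)\big)\,\frac{\mathrm{d}s}{s}.
\label{eq:L}
\end{equation}
With the identity in place of $f$, this would be the usual integral formula for $\log\overline{\bS}$, up to a constant and small boundary terms. The function $f$ caps each summand separately at each scale $s$, so that $\I+T_s$ has condition number at most $1+KB$.

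Both $f$ and $g$ are operator monotone and operator concave~\cite{Bhatia}. Hence $\LL$ is monotone and concave in $\bS$ for the order $\preceq$. Moreover $0\preceq\LL\preceq\Gamma\,\I$ with $\Gamma=\log(B^2/\lambda)$. We will use $\LL$ on sets of tuples that satisfy the following hypothesis.

\begin{hyp}
\label{hyp}
The set $\mathcal{C}$ is convex, and there is $R\geq1$ such that all $\bS,\bS'\in\mathcal{C}$ satisfy
\[
\tr\overline{\bS}=1,\qquad \overline{\bS}\succeq\lambda\I,\qquad S'_c\preceq R\,S_c\quad(1\leq c\leq K).
\]
\end{hyp}

\begin{propo}
\label{p:acc}
Under H\ref{hyp}, let $\bS,\bS'\in\mathcal{C}$ and $\omega=\overline{\bS'}$. Then
\[
\big|\tr\big(\omega\LL(\bS)\big)-\tr\big(\omega\log\overline{\bS}\big)-\log(B/\lambda)\big|\leq\xi,\qquad\text{where }\xi=\frac{R\Gamma+1}{B}.
\]
\end{propo}
\begin{proof}
Fix $s$ and write $X_c=S_c/s$, $X=\sum_cX_c$ and $T=T_s(\bS)$. Since $T\preceq X$, the operator
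\[
E_s=g(X)-g(T)=(\I+T)^{-1}-(\I+X)^{-1}
\]
is positive semi-definite. Writing $X=T+\sum_c(X_c-f(X_c))$ gives
\[
\tr(XE_s)=\tr g(T)-\tr g(X)+\sum_c\tr\big[(X_c-f(X_c))(\I+T)^{-1}\big].
\]
The first difference is nonpositive. In the sum we have $X_c-f(X_c)\succeq0$ and $(\I+T)^{-1}\preceq f(X_c)^{-1}$. As $(x-f(x))/f(x)=x/B$, it follows that $\tr(XE_s)\leq\tr X/B$, that is $\tr(\overline{\bS}E_s)\leq1/B$. Since $\omega\preceq R\,\overline{\bS}$, we get $0\leq\tr(\omega E_s)\leq R/B$, and the integral of this error is at most $R\Gamma/B$. Finally, for $x\in[\lambda,1]$,
\[
\int_{\lambda/B}^Bg(x/s)\,\frac{\mathrm{d}s}{s}=\log x+\log\frac B\lambda+\log\Big(1+\frac{\lambda}{Bx}\Big)-\log\Big(1+\frac xB\Big),
\]
and the last two logarithms lie in $[0,1/B]$. We apply this to the eigenvalues of $\overline{\bS}$.
\end{proof}

The smallest eigenvalue enters $\xi$ only through $\log(1/\lambda)$. This is why a polynomial value of $B$ will be enough.

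\subsection{Stability of the maximizer}

Proposition~\ref{p:acc} says nothing on $\tr(\rho\LL(\bS))$ when $\rho$ is outside the class. Replacing $\rho$ by a nearby element would cost a factor $\Gamma$, which grows with $n$. To avoid this we compare the maximizer with a midpoint, as is done for classical maximum likelihood on convex models (see~\cite{BB}).

\begin{propo}
\label{p:stab}
Under H\ref{hyp}, let $\rho$ be any state and let $\widehat{\bS}\in\mathcal{C}$ maximize $\tr(\rho\LL(\cdot))$ over $\mathcal{C}$ up to an error $\xi'$. Let $\hat\rho$ be the sum of $\widehat\bS$. Then, for every $\bS\in\mathcal{C}$ with sum $\omega$,
\[
\|\omega-\hat\rho\|_1^2\leq8\big(\|\rho-\omega\|_1+2\xi+\xi'\big).
\]
\end{propo}
\begin{proof}
Let $\mathbf{M}=(\bS+\widehat\bS)/2$ and $\boldsymbol\Delta=(\bS-\widehat\bS)/2$. Denote by $\LL'$ the differential of $\LL$ at $\mathbf{M}$ and put $G=\LL'[\boldsymbol\Delta]$. Concavity gives
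\begin{equation}
\LL(\bS)-\LL(\mathbf{M})\preceq G\preceq\LL(\mathbf{M})-\LL(\widehat\bS).
\label{eq:sandwich}
\end{equation}
The tuples $\mathbf{M}\pm\boldsymbol\Delta$ are positive, so monotonicity gives $\pm G\preceq\LL'[\mathbf{M}]$. Since $T_s(t\mathbf{M})=T_{s/t}(\mathbf{M})$, scaling $\mathbf{M}$ only moves the limits of the integral in Eq.~\ref{eq:L}. Therefore
\[
\LL'[\mathbf{M}]=\frac{\mathrm{d}}{\mathrm{d}t}\LL(t\mathbf{M})\Big|_{t=1}=g\big(T_{\lambda/B}(\mathbf{M})\big)-g\big(T_B(\mathbf{M})\big)\preceq\I,
\]
and $\|G\|\leq1$. The right side of Eq.~\ref{eq:sandwich} yields $\tr(\rho G)\leq\xi'$, hence $\tr(\omega G)\leq\xi'+\|\rho-\omega\|_1$. The left side, Proposition~\ref{p:acc} and Pinsker's inequality yield
\[
\tr(\omega G)\geq\tr\omega\big(\log\omega-\log\overline{\mathbf{M}}\big)-2\xi\geq\tfrac18\|\omega-\hat\rho\|_1^2-2\xi.\qedhere
\]
\end{proof}

\section{A convex class of states}
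\label{sec:class}

Put $\gamma=1/(6m^2n)$. We call \emph{anchor} a known product state $\sigma=\bigotimes_i\sigma_i$ with $\sigma_i\succeq\gamma\I$ for all $i$. We measure its distance to a product state $\pi$ by
\begin{equation}
d(\pi,\sigma)=\sum_{i=1}^n\|\sqrt{\pi_i}-\sqrt{\sigma_i}\|_2^2.
\end{equation}

\subsection{Decomposition around one anchor}

Equip the $m\times m$ matrices with the inner product $\langle Y,Z\rangle_i=\tr(Z\sigma_iY^*)$. The mean $Z\mapsto\tr(Z\sigma_i)$ is represented by $\I$, whose orthogonal is the space of zero mean matrices. Choose an orthonormal basis $Z_{i,0}=\I,Z_{i,1},\dots,Z_{i,m^2-1}$ adapted to this splitting and put $Z_\alpha=\bigotimes_iZ_{i,\alpha_i}$. This is an operator form of the ANOVA decomposition~\cite{ES}. As in~\cite{DGRC}, splitting each factor along the representer of the mean makes the terms of a product, and their norms, explicit products of one-site quantities.

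Let $|\alpha|$ be the number of nonzero entries of $\alpha$. For an integer $D$, there are $J\leq(m^2n)^D$ indices with $|\alpha|\leq D$. For a $J\times J$ matrix $A$ we define
\begin{equation}
\Phi_\sigma(A)=\sum_{|\alpha|,|\beta|\leq D}A_{\alpha\beta}\,Z_\alpha\,\sigma\,Z_\beta^*.
\end{equation}
By orthonormality, $\tr\Phi_\sigma(A)=\tr A$.

\begin{propo}
\label{p:anova}
Let $W=J\gamma^{-D}$.
\begin{itemize}
\item[(i)] If $A\succeq0$, then $0\preceq\Phi_\sigma(A)\preceq W\tr(A)\,\sigma$.
\item[(ii)] For every product state $\pi$ there is a unit vector $a$ with $\|\pi-\Phi_\sigma(aa^*)\|_1^2\leq2^{2-D}e^{d(\pi,\sigma)}$.
\end{itemize}
\end{propo}
\begin{proof}
(i) By linearity we may take $A=aa^*$. Then $\Phi_\sigma(A)=Z\sigma Z^*$ with $Z=\sum a_\alpha Z_\alpha$. Since $\|Z_{i,l}\sqrt{\sigma_i}\|_2=1$, the norm of $\sigma_i^{-1/2}Z_{i,l}\sigma_i^{1/2}$ is at most $\gamma^{-1/2}$, and it equals $1$ for $l=0$. Hence $\|\sigma^{-1/2}Z\sigma^{1/2}\|^2\leq\gamma^{-D}(\sum|a_\alpha|)^2\leq W|a|^2$, which is the claim.

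(ii) The matrices $Z_{i,l}\sqrt{\sigma_i}$ form a Hilbert--Schmidt orthonormal basis. Write $\sqrt{\pi_i}=\sum_lc_{i,l}Z_{i,l}\sqrt{\sigma_i}$. Then $\sum_l|c_{i,l}|^2=1$, $c_{i,0}=\tr(\sqrt{\pi_i}\sqrt{\sigma_i})>0$, and
\[
1-c_{i,0}^2\leq2-2c_{i,0}=\|\sqrt{\pi_i}-\sqrt{\sigma_i}\|_2^2.
\]
The coefficients of $\sqrt\pi$ in the basis $Z_\alpha\sqrt\sigma$ are $c_\alpha=\prod_ic_{i,\alpha_i}$, so
\[
t:=\sum_{|\alpha|>D}|c_\alpha|^2\leq2^{-D}\sum_\alpha2^{|\alpha|}|c_\alpha|^2=2^{-D}\prod_i\big(1+(1-c_{i,0}^2)\big)\leq2^{-D}e^{d(\pi,\sigma)}.
\]
Take $a_\alpha=c_\alpha/\sqrt{1-t}$ for $|\alpha|\leq D$. Seen as vectors, $\sqrt\pi$ and $\sum a_\alpha Z_\alpha\sqrt\sigma$ are purifications of $\pi$ and $\Phi_\sigma(aa^*)$ with inner product $\sqrt{1-t}$. These pure states differ by $2\sqrt t$ in trace norm, and we conclude by taking the partial trace.
\end{proof}

\subsection{Generalization to several anchors}

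Let $\sigma^1,\dots,\sigma^K$ be anchors and $0<\kappa<1$. Let $\mathcal{A}$ be the set of block diagonal density matrices $A=\operatorname{diag}(A_1,\dots,A_K)$ with blocks of size $J$. We define
\begin{equation}
S_c(A)=\frac\kappa K\,\sigma^c+(1-\kappa)\,\Phi_{\sigma^c}(A_c),\qquad\omega(A)=\sum_cS_c(A).
\label{eq:model}
\end{equation}
By Proposition~\ref{p:anova},
\begin{equation}
\frac\kappa K\,\sigma^c\preceq S_c(A)\preceq W\sigma^c.
\label{eq:order}
\end{equation}
Thus the tuples $\bS(A)$ satisfy H\ref{hyp} with $\lambda=\kappa\gamma^n$ and $R=KW/\kappa$. In the rest of this section, \emph{polynomial} means polynomial in $K$, $n^{D+1}$ and $1/\kappa$. Since $\Gamma=O(n\log n+\log(B/\kappa))$, we can fix a polynomial $B$ for which $\xi\leq\kappa$. The function to be maximized is
\[
\phi(A)=\tr\big(\rho\,\LL(\bS(A))\big).
\]

\subsection{Measurement and maximization of the likelihood}

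A circuit \emph{encodes} a matrix $Y$ at scale $\alpha$ if its block with all ancillas in state $0$ is $Y/\alpha$. We use the following results of Gily\'en, Su, Low and Wiebe~\cite[Lemmas 48, 52, 53 and Theorem 41]{GSLW}.
\begin{itemize}
\item[(a)] A matrix with at most $r$ nonzero entries per row and column, of modulus at most $M$ and with efficiently computable positions and values, can be efficiently encoded at scale $rM$.
\item[(b)] Encodings can be added or multiplied with one call to each. The scales then add or multiply.
\item[(c)] If $Y$ is encoded at scale $\alpha$ and its singular values are at least $\theta$, with $\theta\leq\alpha/2$, then $Y^{-1}$ can be encoded at scale $2/\theta$. An error $\zeta\leq\theta/\alpha$ on the block takes $O((\alpha/\theta)\log(1/\zeta))$ calls.
\end{itemize}

\begin{propo}
\label{p:meas}
Given $A\in\mathcal{A}$, the value $\phi(A)$ can be estimated within $\zeta$, with failure probability at most $\zeta$, in a time that is polynomial and polynomial in $1/\zeta$. The copies of $\rho$ are measured one at a time.
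\end{propo}
\begin{proof}
Fix $s\in[\lambda/B,B]$ and $c$, and work in a product eigenbasis of $\sigma^c$. Put
\[
\Theta=\I+\frac{\sigma^c}{Bs},\qquad Y=\Theta^{-1/2}\Big(\I+\frac{S_c(A)}{Bs}\Big)\Theta^{-1/2}.
\]
The matrix $\Theta^{-1/2}$ is diagonal with entries in $(0,1]$. By Eq.~\ref{eq:order}, $(\kappa/K)\I\preceq Y\preceq W\I$ whatever the value of $s$. An entry of $Y$ vanishes unless its two indices differ on at most $2D$ sites. Each entry has modulus at most $W$. It is computable in polynomial time, because $S_c(A)$ is a sum of at most $J^2$ product operators and $|\log s|$ is polynomial. By (a) and (c), both $\Theta^{-1/2}$ and $Y^{-1}$ have encodings of polynomial size and scale. By (b), so does
\[
f(S_c(A)/s)=B\big(\I-\Theta^{-1/2}Y^{-1}\Theta^{-1/2}\big).
\]
We return to the standard basis by single-site gates and sum over $c$, which encodes $\I+T_s$. As $\I+T_s\succeq\I$, a second use of (c), with $\theta=1/2$, encodes $(\I+T_s)^{-1}=\I-g(T_s)$ at scale $4$. There are only two nested inversions, both polynomially conditioned, so the errors of the elementary encodings are amplified by a polynomial factor and can be made negligible.

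The Hadamard test of this circuit on one copy of $\rho$ returns a sign with mean $\tr(\rho(\I+T_s)^{-1})/4$. Averaging thus estimates $\tr(\rho\,g(T_s))$. This function of $s$ is monotone with values in $[0,1]$, so a Riemann sum in $\log s$ with step at most $\zeta/2$ approximates $\phi(A)$ within $\zeta/2$. It has $O(\Gamma/\zeta)$ nodes, and we estimate the function within $\zeta/(2\Gamma)$ at each of them.
\end{proof}

The maximization is done by the Frank--Wolfe method on density matrices~\cite{Hazan}. We give the details because only noisy values of $\phi$ are available.

\begin{propo}
\label{p:opt}
In polynomial time and with probability at least $0.99$, one can find $\hat A\in\mathcal{A}$ such that $\phi(\hat A)\geq\max_{\mathcal{A}}\phi-\kappa$.
\end{propo}
\begin{proof}
We first bound the curvature of $\phi$ along $A_t=A+t(A'-A)$, where $A,A'\in\mathcal{A}$ and $t\in[0,1]$. Let $X=\I+S_c(A_t)/(Bs)$. Then $\|X^{-1}\|\leq1$, and $\|X^{-1/2}\dot XX^{-1/2}\|\leq R$ by H\ref{hyp}. The first two derivatives of $X^{-1}$ thus have norms at most $R$ and $2R^2$. As $f(S_c/s)=B(\I-X^{-1})$, we get $\|\dot T_s\|\leq KBR$ and $\|\ddot T_s\|\leq2KBR^2$. The second derivative of $g(T_s)$ has norm at most $2\|\dot T_s\|^2+\|\ddot T_s\|$, so
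\[
\Big|\frac{\mathrm{d}^2}{\mathrm{d}t^2}\phi(A_t)\Big|\leq C_0:=4\Gamma(KBR)^2.
\]

For fixed $A$, the derivative at $t=0$ is affine in $A'$. It therefore equals $\tr(MA')$ for a block diagonal Hermitian $M$. By Proposition~\ref{p:meas}, a difference quotient with step $t$ estimates it within $C_0t/2+2\zeta/t$. Taking $A'=vv^*$ for the test vectors $v$ of each block and using Eq.~\ref{eq:test}, we obtain $M$ within $\kappa/12$ in operator norm in polynomial time. Let $v$ be a top eigenvector of the estimate, supported in one block, and put $A'=vv^*$. With $\delta=\max\phi-\phi(A)$, concavity gives
\[
\tr(MA')\geq\max_{A''\in\mathcal{A}}\tr(MA'')-\kappa/3\geq\delta-\kappa/3.
\]
We move to $A_t$ with $t=2\kappa/(3C_0)$. The new gap is at most $(1-t)\delta+t\kappa/3+C_0t^2/2=(1-t)\delta+2t\kappa/3$. The initial gap is at most $\Gamma$, so it is below $\kappa$ after $\lceil t^{-1}\log(3\Gamma/\kappa)\rceil$ steps. An inverse polynomial $\zeta$ makes all the estimates correct with probability $0.99$.
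\end{proof}

\paragraph{Example 2}
For $D=0$ the set $\mathcal{A}$ is a simplex and $\omega(A)$ is a mixture of the anchors. Propositions~\ref{p:stab} and~\ref{p:opt} then learn any mixture of $K$ known anchors to trace distance $\varepsilon$, in time polynomial in $n$, $K$ and $1/\varepsilon$. The anchors need not commute, and the weights need not be identifiable.

\section{Construction of the anchors}
\label{sec:anchors}

By Proposition~\ref{p:anova}, an anchor at distance $O(\log(k/\varepsilon))$ from each component is sufficient. We first solve a classical version of this search, and then apply it in adaptively chosen bases.

\subsection{Binary product distributions}

The next statement is a list decoding result, analogous to that of~\cite{DKS} for spherical Gaussians. Its proof uses the sum-of-squares method~\cite{HL,KSS}, with the minimum norm objective and the rounding by conditioning of~\cite{KKK,RY}. The specific difficulty is that the variances are unknown and may be very small.

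\begin{propo}
\label{p:list}
Let $P$ be any distribution on $\{0,1\}^n$ and $0<\tau\leq1/2$. From samples of $P$, one can compute in time $n^{O(\log(1/\tau))}$ a nonempty list of vectors in $[\frac1{2n},1]^n$ with the following property. For each product distribution $Q$ with mean $q$ such that $\sum_x\min(P(x),Q(x))\geq\tau$, the list contains with probability at least $1-\tau$ a vector $\nu$ such that
\[
\sum_i(\sqrt{\nu_i}-\sqrt{q_i})^2=O(\log(1/\tau)).
\]
\end{propo}
\begin{proof}
We write $p^U=\prod_{i\in U}p_i$ for $U\subset\{1,\dots,n\}$, and products of vectors are taken entrywise. Let $\mathcal{G}=\{j/(2n):1\leq j<2n\}$ and
\[
\tau_0=\tau/8,\qquad\ell=\lceil4\log_2(2/\tau_0)\rceil,\qquad\Lambda=(1+2n^2)^\ell,\qquad N=\lceil(\Lambda^2+16)/\tau^2\rceil.
\]

\emph{The algorithm.} Draw $x_1,\dots,x_N$ from $P$. Consider real functions of $(p,z)\in\mathcal{G}^n\times\{0,1\}^N$, and let $\mathcal{F}_{a,b}$ be the span of those that depend on at most $a$ entries of $p$ and $b$ entries of $z$. A linear functional $\pE$ on $\mathcal{F}_{4\ell,4}$ is \emph{feasible} if $\pE1=1$, if $\pE h^2\geq0$ for all $h\in\mathcal{F}_{2\ell,2}$, and if
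\begin{equation}
\pE\Big[\frac1N\sum_sz_s\Big(\sum_{|U|\leq\ell}h_U\,(x_s-p)^U\Big)^2\Big]\leq2\,\pE\Big[\sum_{|U|\leq\ell}h_U^2\,p^U\Big]
\label{eq:feas}
\end{equation}
for all families $h_U\in\mathcal{F}_{\ell,1}$. We compute a feasible $\pE$ that minimizes $\frac1N\sum_s(\pE z_s-\tau_0)^2$ up to an error $\tau_0^4/16$ (see Section~\ref{sec:sdp}). For each indicator
\begin{equation}
\chi=z_sz_t\prod_{i\in U}\mathbf{1}\{p_i=c_i\},\qquad|U|<\ell,\quad c_i\in\mathcal{G},
\label{eq:chi}
\end{equation}
with $\pE\chi>0$, we put $\nu=\pE[\chi p]/\pE\chi$ in the list, together with $(\frac12,\dots,\frac12)$. An indicator is its own square, so $c\mapsto\pE[\chi\mathbf{1}\{p_i=c\}]/\pE\chi$ is a probability on $\mathcal{G}$. Its mean is $\nu_i$, which thus lies in $[\frac1{2n},1]$.

\medskip

\emph{A feasible point.} Round each $q_i$ to $\mathcal{G}$ in the direction of $1/2$. This moves $(\sqrt{q_i})_i$ by a squared distance at most $1/2$, and multiplies each $Q(x)$ by at least $(1-1/n)^n\geq1/4$. We may therefore assume $q\in\mathcal{G}^n$ and $\sum_x\min(P(x),Q(x))\geq\tau/4$.

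For the analysis, draw independent marks $u_s\in\{0,1\}$ with conditional mean $\min(1,Q(x_s)/P(x_s))$. Let $\psi_p(x)=((x-p)^U/\sqrt{p^U})_{|U|\leq\ell}$, so that $|\psi_p(x)|^2\leq\Lambda$. Under $Q$ the entries of $\psi_q$ are orthogonal with second moments at most $1$. Hence $\mathrm{E}[u_s\psi_q(x_s)\psi_q(x_s)^\top]\preceq\I$, and $\mathrm{E}u_s\geq\tau/4$. We apply Chebyshev's inequality to both averages, in Hilbert--Schmidt norm for the first. Except with probability $\Lambda^2/N+16/(\tau N)\leq\tau$, we have $\frac1N\sum_su_s\geq\tau_0$ and, for all real $c_U$,
\begin{equation}
\frac1N\sum_su_s\Big(\sum_{|U|\leq\ell}c_U(x_s-q)^U\Big)^2\leq2\sum_{|U|\leq\ell}c_U^2\,q^U.
\label{eq:true}
\end{equation}
We work on this event. The evaluation at $(q,u)$ is then feasible.

Use the inner product $\langle y,y'\rangle=\frac1N\sum_sy_sy'_s$. Let $y^*$ be the projection of $\tau_0\mathbf{1}$ on the convex set of feasible vectors $(\pE z_s)_s$, which contains $u$. From $\langle\tau_0\mathbf{1}-y^*,u-y^*\rangle\leq0$ we get
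\[
\langle y^*,u\rangle\geq\tau_0^2+\langle y^*,y^*-\tau_0\mathbf{1}\rangle\geq\tfrac34\tau_0^2.
\]
The computed vector is within $\tau_0^2/4$ of $y^*$. Hence $\beta=\frac1N\sum_su_sz_s$ satisfies
\begin{equation}
\pE\beta^2\geq(\pE\beta)^2\geq\tau_0^4/4.
\label{eq:beta}
\end{equation}

\medskip

\emph{An inequality on products.} Put $v_i=(p_i-q_i)/(p_i+q_i)$ and $H_i=v_i(p_i-q_i)$. Then
\[
(\sqrt{p_i}-\sqrt{q_i})^2\leq H_i\leq1,\qquad v_i^2p_i+v_i^2q_i=H_i.
\]
Split the sites into blocks $\mathcal{B}_1,\dots,\mathcal{B}_\ell$ and let $\Pi=\prod_r\sum_{i\in\mathcal{B}_r}H_i$. For $C\subset\{1,\dots,\ell\}$ define
\[
a_C(x)=\prod_{r\in C}\sum_{i\in\mathcal{B}_r}v_i(x_i-q_i),\qquad b_C(x)=\prod_{r\notin C}\sum_{i\in\mathcal{B}_r}v_i(p_i-x_i),
\]
and $Y_C=\frac1N\sum_su_sz_s\,a_C(x_s)b_C(x_s)$. For every $x$ we have $\sum_Ca_C(x)b_C(x)=\Pi$, so $\sum_CY_C=\beta\Pi$. Let $U$ range over the sets made of one site from each block indexed by $C$, and let $U'$ do the same for the other blocks. We claim that
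\begin{align*}
\pE[\beta^2Y_C^2]
&\leq\pE\Big[\beta^2\cdot\frac1N\sum_tu_ta_C(x_t)^2\cdot\frac1N\sum_sz_sb_C(x_s)^2\Big]\\
&\leq2\,\pE\Big[\beta^2\cdot\frac1N\sum_tu_ta_C(x_t)^2\cdot\sum_{U'}(v^2p)^{U'}\Big]\\
&\leq4\,\pE\Big[\beta^2\sum_{U,U'}(v^2q)^U(v^2p)^{U'}\Big]\ \leq\ 4\,\pE[\beta^2\Pi].
\end{align*}
The first step is Lagrange's identity. The second is Eq.~\ref{eq:feas}, for each $t$, with $h_{U'}=\beta a_C(x_t)v^{U'}$. For the third, Eq.~\ref{eq:true} shows that $2\sum_U(v^2q)^U-\frac1N\sum_tu_ta_C(x_t)^2$ is a sum of squares of linear forms in the $v^U$, and we multiply it by the square $\beta^2(v^2p)^{U'}$. For the last, $H^{U\cup U'}-(v^2q)^U(v^2p)^{U'}$ is a nonnegative function of $\ell$ entries of $p$, hence the square of such a function. All the squares used here are squares of elements of $\mathcal{F}_{\ell,2}$.

The Cauchy--Schwarz inequality for $\pE$ now gives
\[
\pE[\beta^2\Pi]=\sum_C\pE[\beta Y_C]\leq2^{\ell+1}\,\pE[\beta^2\Pi]^{1/2},
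\]
so $\pE[\beta^2\Pi]\leq4^{\ell+1}$. Let $e_r$ be the sum of $H_{i_1}\cdots H_{i_r}$ over ordered tuples of distinct sites, with $e_0=1$, and let $E_r=\pE[\beta^2e_r]\geq0$. If each site is sent to an independent uniform block, the average of $\Pi$ is $\ell^{-\ell}e_\ell$. Therefore
\begin{equation}
E_\ell\leq4\,(4\ell)^\ell.
\label{eq:El}
\end{equation}

\medskip

\emph{Rounding.} There is $r<\ell$ with $E_r>0$ and $E_{r+1}\leq8\ell E_r$. Otherwise Eq.~\ref{eq:beta} would give $E_\ell>(8\ell)^\ell\tau_0^4/4\geq4(4\ell)^\ell$, against Eq.~\ref{eq:El}. As $H_i\leq1$, the function $e_{r+1}+re_r-e_r\sum_iH_i$ is a sum of nonnegative functions of $r$ entries of $p$. Hence
\[
\pE\Big[\beta^2e_r\sum_iH_i\Big]\leq9\ell\,\pE[\beta^2e_r].
\]
Now $\beta^2e_r$ is a nonnegative combination of the indicators of Eq.~\ref{eq:chi}, and $\pE[\chi H_i]\geq0$ for each of them. One of them thus satisfies $\pE\chi>0$ and $\pE[\chi\sum_iH_i]\leq9\ell\,\pE\chi$. The function $p_i\mapsto(\sqrt{p_i}-\sqrt{q_i})^2$ is convex and below $H_i$, so Jensen's inequality gives $\sum_i(\sqrt{\nu_i}-\sqrt{q_i})^2\leq9\ell$ for the corresponding $\nu$. For the original $q$ the bound is $18\ell+1$.
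\end{proof}

\subsection{Remarks on the computation of $\pE$}
\label{sec:sdp}

The products of the $z_s$ and of the $\mathbf{1}\{p_i=c\}$ with $c\neq1/2$, over distinct variables, give bases of the spaces $\mathcal{F}_{a,b}$. In these bases, feasibility consists of two linear matrix inequalities with rational coefficients and size $n^{O(\ell)}$. Each basis element of $\mathcal{F}_{4\ell,4}$ is a product of two indicators from $\mathcal{F}_{2\ell,2}$, so the coordinates of a feasible $\pE$ lie in $[-1,1]$.

A strictly feasible point is given by the expectation under the uniform law on $\{(p,z):\sum_sz_s\leq2\}$. Indeed, no nonzero element of $\mathcal{F}_{2\ell,2}$ vanishes on this set. Moreover, on this set the bracket on the left of Eq.~\ref{eq:feas} is at most $(2\Lambda/N)\sum_Uh_U^2p^U\leq\sum_Uh_U^2p^U$. Both matrices are thus positive definite at a known rational point of bit size $n^{O(\ell)}$, and the feasible set contains a ball of radius $2^{-n^{O(\ell)}}$ around it. The ellipsoid method~\cite{GLS} then returns an exactly feasible point with the required objective value in time $n^{O(\ell)}$.

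\subsection{Generalization to product states}

For one product state of qubits, \cite{ADKL} estimate the eigenbases first and then measure in them. We proceed in the same way with lists, and we fix one eigenvector per round in order to cover any dimension $m$.

\begin{propo}
\label{p:anchors}
Let $\rho$ be any state and $0<\tau\leq1/2$. With single-site measurements on copies of $\rho$, one can compute in time $n^{O(\log(1/\tau))}$ a nonempty list of anchors with the following property. For each product state $\pi$ such that $\frac12\|\rho-\pi\|_1\leq1-\tau$, the list contains with probability at least $1-m^3\tau$ an anchor $\sigma$ such that $d(\pi,\sigma)=O(\log(1/\tau))$.
\end{propo}
\begin{proof}
We build a tree in $m$ rounds. Before round $l$, a node carries for each site orthonormal vectors $e_{i,1},\dots,e_{i,l-1}$. Let $V_i$ be their orthogonal complement and let $v_{i,j}$ be the test vectors of an orthonormal basis of $V_i$. For each $j$, measure the projector $v_{i,j}v_{i,j}^*$ at every site $i$ on fresh copies, and apply Proposition~\ref{p:list} to the binary outcomes.

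The node has one child for each choice of one vector $\nu^j$ per list. For this child, let $Y_i$ be the Hermitian operator on $V_i$ with $v_{i,j}^*Y_iv_{i,j}=\nu^j_i$. Let $\theta_{i,l}$ be its largest eigenvalue and $e_{i,l}$ a corresponding unit eigenvector. We have $\frac1{2n}\leq\nu_i^j\leq\theta_{i,l}\leq3m$, the last bound by Eq.~\ref{eq:test}. Each leaf therefore defines an anchor by
\[
\sigma_i=\frac{\sum_l\theta_{i,l}\,e_{i,l}e_{i,l}^*}{\sum_l\theta_{i,l}}.
\]
A path involves at most $m^3$ lists, so the tree has size $n^{O(\log(1/\tau))}$.

Under $\pi$, each of these measurements has independent outcomes with means $v_{i,j}^*\pi_iv_{i,j}$. Their law is at total variation distance at most $1-\tau$ from the law under $\rho$. We apply Proposition~\ref{p:list} round after round, conditionally on the past. With probability at least $1-m^3\tau$ there is a path along which the errors
\[
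\delta_{i,l}=\max_j\Big|\sqrt{\nu^j_i}-\sqrt{v_{i,j}^*\pi_iv_{i,j}}\Big|
\]
satisfy $\sum_{i,l}\delta_{i,l}^2=O(\log(1/\tau))$.

Fix a site and a round on this path and drop the indices $i,l$. Let $\pi_V$ be the compression of $\pi_i$ to $V$, and let $V'=V\cap e^\perp$. Since $\nu^j\leq\theta$, Eq.~\ref{eq:test} gives
\[
|(\pi_V-\theta)e|=|(\pi_V-Y)e|\leq3m\,\delta\,(2\sqrt\theta+\delta).
\]
If $\delta\leq\sqrt\theta$ we use $|\sqrt x-\sqrt\theta|\leq|x-\theta|/\sqrt\theta$ on the spectrum of $\pi_V$. Otherwise we use $|\sqrt x-\sqrt\theta|^2\leq|x-\theta|$. In both cases,
\[
|(\sqrt{\pi_V}-\sqrt\theta)e|\leq9m\delta.
\]
Write $\sqrt{\pi_V}=\left(\begin{smallmatrix}t&y^*\\y&X\end{smallmatrix}\right)$ on $\mathbb{C}e\oplus V'$, so that $(t-\sqrt\theta)^2+|y|^2\leq(9m\delta)^2$. We have $\pi_{V'}=X^2+yy^*$, hence $\|\sqrt{\pi_{V'}}-X\|_2\leq|y|$ by the Powers--St{\o}rmer inequality. It follows that
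\[
\big\|\sqrt{\pi_V}-\sqrt\theta\,ee^*-\sqrt{\pi_{V'}}\big\|_2\leq9\sqrt3\,m\delta\leq16m\delta.
\]
Summing over the rounds, $\sqrt{\pi_i}$ is within $16m\sum_l\delta_{i,l}$ of $\sum_l\sqrt{\theta_{i,l}}\,e_{i,l}e_{i,l}^*$. Normalizing the latter in Hilbert--Schmidt norm gives $\sqrt{\sigma_i}$ and at most doubles the distance. Thus $d(\pi,\sigma)\leq2^{10}m^3\sum_{i,l}\delta_{i,l}^2$.
\end{proof}

\section{Application to mixtures of product states}
\label{sec:main}

\begin{theo}
Fix $m$. There is a quantum algorithm which, given $k\geq1$, $0<\varepsilon\leq1/2$ and copies of an arbitrary state $\rho$ on $(\mathbb{C}^m)^{\otimes n}$, measures one copy at a time, runs in time $n^{O(\log(k/\varepsilon))}$, and returns a classical description of a state $\hat\rho$ such that, with probability at least $0.98$,
\[
\|\rho-\hat\rho\|_1\leq5\sqrt{\opt}+\varepsilon,\qquad\text{where }\opt=\min_{\mu\in\mathcal{M}_k}\|\rho-\mu\|_1.
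\]
In particular, $\|\rho-\hat\rho\|_1\leq\varepsilon$ when $\rho\in\mathcal{M}_k$.
\end{theo}
\begin{proof}
Put $\kappa=\varepsilon^2/100$ and $\tau=\kappa^2/(100m^3k)$. Compute anchors $\sigma^1,\dots,\sigma^K$ by Proposition~\ref{p:anchors}, and let $L=O(\log(k/\varepsilon))$ be the bound that it gives on $d$. Choose $D=O(\log(k/\varepsilon))$ with $2^{2-D}e^L\leq\kappa^2$. Compute $\hat A$ by Proposition~\ref{p:opt} and return $\hat\rho=\omega(\hat A)$. The running time follows, since $K$, $n^{D+1}$ and $1/\kappa$ are all $n^{O(\log(k/\varepsilon))}$.

Let $\mu=\sum_jw_j\pi^j$ attain $\opt$. Call $\pi^j$ \emph{visible} if $\frac12\|\rho-\pi^j\|_1\leq1-\tau$. With probability at least $1-km^3\tau\geq0.99$, every visible component has an anchor at distance at most $L$.

Let $\mu_0$ be the sum of the $w_j\pi^j$ over the other components, and $w_0=\tr\mu_0$. Each of them has $F(\rho,\pi^j)\leq\sqrt{2\tau}$ by Eq.~\ref{eq:standard}. The fidelity $F(\rho,\mu_0)$ is the trace norm of the block row with blocks $\sqrt\rho\sqrt{w_j\pi^j}$, so the triangle inequality gives $F(\rho,\mu_0)\leq\sqrt{2k\tau}\leq\kappa/2$. Using the Powers--St{\o}rmer inequality,
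\[
1+w_0-\kappa\leq\|\sqrt\rho-\sqrt{\mu_0}\|_2^2\leq\|\rho-\mu_0\|_1\leq\opt+1-w_0,
\]
and so $2w_0\leq\opt+\kappa$.

In $\mu$, replace each visible component by its approximation from Proposition~\ref{p:anova}, and each other component by $\sigma^1$. The result has the form $\sum_c\Phi_{\sigma^c}(A_c)$ with $A\in\mathcal{A}$, and it is within $\kappa+2w_0$ of $\mu$. Passing to $\omega(A)$ in Eq.~\ref{eq:model} costs at most $2\kappa$. Hence $\|\rho-\omega(A)\|_1\leq2\,\opt+4\kappa$. Proposition~\ref{p:stab}, with $\xi,\xi'\leq\kappa$, now gives
\[
\|\rho-\hat\rho\|_1\leq2\,\opt+4\kappa+\sqrt{16\,\opt+56\kappa}\leq2\,\opt+4\sqrt{\opt}+\varepsilon.
\]
This proves the claim when $\opt\leq1/4$. Otherwise $5\sqrt{\opt}>2$ and there is nothing to prove.
\end{proof}

The output is an explicit sum of at most $KJ^2$ product operators, so the expectation of any product observable under $\hat\rho$ can be computed classically within the same time bound. The state can also be prepared within this bound. Indeed, it is a known mixture of states $\Phi_\sigma(aa^*)$. Each is obtained by preparing the $J$-sparse vector $\sum_\alpha a_\alpha|\alpha\rangle$, applying at each site the unitary $|l\rangle\mapsto Z_{i,l}\sqrt{\sigma_i}\in\mathbb{C}^m\otimes\mathbb{C}^m$, and discarding the second factors.

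\section{Concluding remarks}

Every mixture of $k$ product states can be learned in trace distance in time $n^{O(\log(k/\varepsilon))}$. This is polynomial for fixed $k$ and $\varepsilon$, and quasi-polynomial when $k$ and $1/\varepsilon$ are polynomial in $n$. When $1/\varepsilon$ is polynomial in $k$, the exponent has the same order as in the statistical query lower bound for diagonal states. By Example 1, no such guarantee is possible with single-site Pauli measurements alone.

\medskip

The estimator is improper: it need not belong to $\mathcal{M}_k$, nor be separable. The likelihood step uses entangling circuits on each copy, and the number of copies is quasi-polynomial. We do not know whether adaptive single-site measurements, or polynomially many copies, allow the same running time. The exponent also grows polynomially with $m$, through Proposition~\ref{p:anchors}. Finally, for $k=1$ and qubits, the algorithm of~\cite{ADKL} is faster and has a better dependence on $\opt$. Whether that dependence can be reached for mixtures remains open.

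\end{document}
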